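# How Many Cuts Can Be Optimal? Ties under Gini, Entropy and Gain Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

A strictly concave impurity measure cuts only at boundary points, but many boundary points can be optimal at once. For $N$ samples from a fixed number $m$ of classes, we construct sequences on which Gini has $\Omega(N^{1/2})$ optimal cuts if $m=3$, and $\Omega(N^{1-3^{2-\lfloor m/2\rfloor}})$ if $m\ge6$. When the gain is bounded away from zero, we show that the worst-case exponent is $1-\Theta(3^{-m/2})$. For arbitrary positive gain it is $1-2^{-\Theta(m)}$, and for two classes the worst case is $3^{(1+o(1))\log N/\log\log N}$ cuts. In contrast, the information gain and the gain ratio take any given positive value at only $(\log N)^{O(m^2)}$ cuts.

## 1 Introduction

A decision tree is grown by splitting one node at a time. To split on a numerical attribute, the learner sorts the $N$ samples at the node and chooses a cut $n\in\{1,\dots,N-1\}$ minimizing

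$$f(n;I)=\frac nN\,I(\ell)+\Big(1-\frac nN\Big)I(r).$$

Here $\ell$ and $r$ are the vectors of class fractions to the left and right of the cut, and $I$ is an impurity measure. Three standard choices are (Breiman, Friedman, Olshen, & Stone, 1984):

- Inaccuracy: $\mathrm{Inacc}(p)=1-\max_i p_i$.
- Gini: $\mathrm{Gini}(p)=1-\sum_i p_i^2$.
- Entropy: $\mathrm{Ent}(p)=-\sum_i p_i\log p_i$.

The decrease in impurity produced by a cut is its *gain*. The gain for Entropy is the *information gain*. Dividing it by $\mathrm{Ent}(n/N,1-n/N)$ gives the *gain ratio* (Quinlan, 1986).

Fayyad and Irani (1992) proved that Entropy cuts only at *boundary points*, which separate samples of different classes. Codrington and Brodley (1997) extended this to all strictly concave measures and to the gain ratio. They traced the weakness of Inaccuracy to flat stretches of its splitting curve, which strict concavity excludes. They also remarked that the optimum need not be unique. Elomaa and Rousu (1999, 2000) treated multiway splits and reduced the candidates to segment borders. All of these results can leave $N-1$ candidates.

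We ask how far they can be improved towards uniqueness: how many cuts can attain the optimum exactly? There are three reasons to ask.

- **Tie-breaking.** Lubinsky (1995) resolves the ties of Inaccuracy with the rule $\text{Inacc.Gini}=f(n;\mathrm{Inacc})+f(n;\mathrm{Gini})/N$. Codrington and Brodley showed that it cuts at boundary points, but not how many ties survive.
- **Reproducibility.** Among tied cuts, an implementation convention decides the tree. Exact inference for trees has to include this convention in the selection rule (Nakamura, 2026).
- **Structure.** Concavity treats Gini and Entropy alike. Ties separate them sharply.

For a small example, take the 25 labels $12111\;21211\;(21)^7\,1$. Append the same labels in reverse order with the two classes exchanged. The Gini gain has its maximum $1/50$ at the five cuts $5,10,25,40,45$.

The table summarizes our worst-case bounds on the number of optimal cuts. Throughout, $m$ is fixed, the optimal gain is positive, and constant factors are omitted. We put $c_m=1/(m(m+3)^2)$.

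| Rule | Examples | Upper bound |
|---|---|---|
| Gini, $m=2$ | $3^{(1-o(1))\log N/\log\log N}$ | $3^{(1+o(1))\log N/\log\log N}$ |
| Gini, $3\le m\le5$ | $N^{1/2}$ | $N^{1-21^{-m}}$ |
| Gini, $m\ge6$ | $N^{1-3^{2-\lfloor m/2\rfloor}}$ | $N^{1-21^{-m}}$ |
| Gini, $m\ge6$, gain at least a fixed $\delta\in(0,c_m]$ | $N^{1-3^{2-\lfloor m/2\rfloor}}$ | $N^{1-3^{-1-m/2}}$ |
| Information gain | | $(\log N)^{m(2m+1)}$ |
| Gain ratio | | $(\log N)^{m(2m+7)}$ |

We know of no earlier study of these multiplicities. The closest work is in number theory.

Gini ties are lattice points on an ellipsoid, and our two-class upper bound is the classical divisor bound for ellipses. For $m\ge3$ the ellipsoid can have order $N$ lattice points or more, so the problem is how many lie on one monotone path. Our construction iterates the primitive-direction idea of Jarník (1926). Our upper bounds build on two familiar ideas. One is that lattice points in a small spherical cap are coplanar (see Bourgain & Rudnick, 2012). The other is the counting of repeated differences, as in Szemerédi's (1969) cube lemma.

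Binyamini, Novikov and Zak (2024) give general polylogarithmic bounds for the rational points of a set defined with logarithms, outside its semialgebraic part. Our argument for Entropy does not use their theorem. It is elementary, excludes no points, and gives an explicit exponent.

Sections 2 and 3 collect known facts and fix notation. Section 4 proves the theorems, and Section 5 draws the consequences for particular rules.

## 2 Mathematical Preliminaries

We write $A\ll B$ for $A=O(B)$. Implied constants may depend on $m$ and on parameters declared fixed. The exponent of a prime $q$ in a positive rational $\gamma$ is $v_q(\gamma)$.

**Fact 1** *(Gibbs' inequality (Cover & Thomas, 1991)).* For probability vectors $s,s'$ with the same support, $\sum s_i\log s'_i\le\sum s_i\log s_i$. Equality holds only if $s=s'$.

**Fact 2** *(Sums of squares).* Representations are counted with order and sign.

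1. Every positive integer is a sum of four squares (Hardy & Wright, 1979).
2. If $W$ is the product of the first $k$ primes congruent to $1$ modulo $4$, then $2W^2$ has $4\cdot3^k$ representations as a sum of two squares (Hardy & Wright, 1979). By the prime number theorem for progressions, $\log W\sim k\log k$.
3. If $W$ is a power of $7$, then $3W^2$ has $8W$ representations as a sum of three squares (a case of the formula of Hirschhorn & Sellers, 1999).

**Fact 3** *(Primitive vectors).* A fixed planar sector of positive angle contains $\gg H^2$ vectors $u\in\mathbb Z^2$ with coprime coordinates and $H/2\le|u|\le H$, for large $H$. This follows from the classical density $6/\pi^2$ of such vectors.

**Fact 4** *(Erdős & Szekeres, 1935).* A sequence of $M$ real numbers has a weakly monotone subsequence of length at least $\sqrt M$.

**Fact 5** *(Rational isometries).* Rational orthogonal matrices are dense in the orthogonal group. Indeed, that group is generated by reflections, and a reflection with a rational normal vector is rational.

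**Fact 6** *(Dual lattices (Martinet, 2003, Chapter 1)).* Let $\Lambda$ be a full lattice in a Euclidean space, and let $U$ be a subspace spanned by lattice vectors. The vectors of the dual lattice orthogonal to $U$ form a full lattice in $U^\perp$, of covolume $\operatorname{covol}(\Lambda\cap U)/\operatorname{covol}(\Lambda)$. The zero lattice has covolume $1$.

**Fact 7** *(Six exponentials theorem (Lang, 1966, Chapter II)).* Suppose $x_1,x_2$ are linearly independent over $\mathbb Q$, and so are $y_1,y_2,y_3$. Then some $e^{x_iy_j}$ is transcendental. In particular, for irrational real $\kappa$, the positive rationals $\gamma$ with $\gamma^\kappa$ rational form a group of rank at most two.

## 3 Notation

A *sequence* is a list of $N$ labels from $\{1,\dots,m\}$, not all equal. Until Section 4.5, attribute values are distinct, so all $N-1$ cuts are available. Let $T\in\mathbb Z^m$ be the vector of class totals, and put $p=T/N$. For a vector $v$, let $\sigma(v)=\sum_iv_i$, and let $|v|$ be its Euclidean length. The all-ones vector is $\mathbf 1$.

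**Definition 1.** A *table* is an integer vector $L$ with $0\le L\le T$ and $L\ne0,T$. Its associated quantities are

$$n=\sigma(L),\qquad x=\frac nN,\qquad \ell=\frac Ln,\qquad r=\frac{T-L}{N-n}.$$

Its gain is $g_I(L)=I(p)-xI(\ell)-(1-x)I(r)$.

The table of a cut records the class counts to its left. A sequence is thus a monotone path from $0$ to $T$ with unit coordinate steps.

Since $p=x\ell+(1-x)r$, a table with $\ell\neq r$ is determined by $(\ell,r)$. For strictly concave $I$, the gain is positive exactly when $\ell\ne r$. This holds at the first cut, so the optimal gain is positive.

For Gini, expanding the squares gives

$$g_{\rm Gini}(L)=x(1-x)|\ell-r|^2=\frac{|L-np|^2}{n(N-n)}.$$

Given a level $c\in(0,1)$, define the positive definite form $Q(v)=|v-\sigma(v)p|^2+c\,\sigma(v)^2$ and the convex function

$$F(L)=|L-np|^2-c\,n(N-n)=Q(L-T/2)-cN^2/4. \tag{1}$$

On tables, $F$ has the sign of $g_{\rm Gini}-c$. Also $F(0)=0$ and $F(T-L)=F(L)$.

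**Definition 2.** A *rising chain of radius $\rho$* is a list of integer vectors of length $\rho$ whose consecutive differences $v$ satisfy $\sigma(v)\ge|v|>0$. It is *$\varepsilon$-centered* if all its points are within $\varepsilon\rho$ of $\rho a$, where $a=(1,-1,0,\dots,0)/\sqrt2$.

## 4 Theorems and Proofs

Section 4.1 constructs sequences with many Gini ties, and Section 4.2 limits what any construction can achieve. Sections 4.3 and 4.4 treat the information gain and the gain ratio. Section 4.5 admits repeated attribute values.

### 4.1 Sequences with Many Optimal Gini Cuts

**Theorem 4.1.** *Fix $m\in\{2,3\}$ or $m\ge6$. For every large $N$ there is a sequence of at most $N$ samples from $m$ classes on which $f(n;\mathrm{Inacc})$ is constant and the optimal Gini gain is $c_m$. The number $K$ of cuts attaining this gain satisfies*

- *$K\ge3^{(1-o(1))\log N/\log\log N}$ if $m=2$;*
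- *$K\gg N^{1/2}$ if $m=3$;*
- *$K\gg N^{1-3^{2-\lfloor m/2\rfloor}}$ if $m\ge6$.*

**Proof.** Lemma 4.1 turns a centered rising chain of radius $W\sqrt m$ into a sequence of length $2m(m+3)W$, with an optimal cut for every point of the chain. It remains to supply the chains.

- For $m\ge6$, take $W=\lfloor N/(2m(m+3))\rfloor$. Apply Lemma 4.3 with $k=\lfloor m/2\rfloor-2$, appending a zero coordinate if $m$ is odd.
- For $m=2,3$, apply Lemma 4.4. Take for $W_0$ the largest number of the form in Fact 2(2), respectively Fact 2(3), that is below a sufficiently small constant multiple of $N$. □

Placing the chain on a level set is easy. We must also ensure that no other cut is better.

**Lemma 4.1.** *For each $m\ge2$ there is $\varepsilon>0$ such that the following holds for all large integers $W$. If $\mathbb Z^m$ contains an $\varepsilon$-centered rising chain $z_1,\dots,z_K$ of radius $\rho=W\sqrt m$, then some sequence of length $N=2m(m+3)W$ has constant $f(n;\mathrm{Inacc})$ and at least $K$ optimal Gini cuts, of gain $c_m$.*

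**Proof.** Set

$$b=(3,1,\dots,1),\qquad T=2W(\mathbf 1+mb),\qquad P(z)=T/2+z+\sigma(z)b,$$

and use (1) with $c=c_m$. For $L=P(z)$ we have

$$n=N/2+(m+3)\sigma(z),\qquad L-np=z-\sigma(z)\mathbf 1/m.$$

If $|z|=\rho$, it follows that

$$|L-np|^2=\frac{m^2W^2-\sigma(z)^2}{m},\qquad n(N-n)=(m+3)^2\big(m^2W^2-\sigma(z)^2\big).$$

Hence $F$ vanishes at each $P_j=P(z_j)$. Since the chain is rising, $P_{j+1}-P_j$ is nonnegative and nonzero.

Consider $P^*=P(\rho a)=T/2+\rho a$. There,

$$\partial_iF(P^*)=2\rho\,(a_i-\langle a,p\rangle)=2\rho\Big(a_i-\frac{\sqrt2}{m+3}\Big),$$

which is positive for $i=1$ and negative otherwise. The vectors $P^*/W$ and $(T-P^*)/W$ are

$$\big(3m+1\pm\sqrt{m/2},\ \ m+1\mp\sqrt{m/2},\ \ m+1,\dots,m+1\big).$$

Both are positive, and in both the first coordinate is strictly largest.

As a function of $L/W$, the quantity $F/W^2$ does not depend on $W$. So there are constants $\eta,\beta>0$ such that, on the cube $\mathcal C$ of half-side $2\eta W$ about $P^*$:

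- $\partial_1F\ge\beta W$, and $\partial_iF\le-\beta W$ for $i>1$;
- $L$ and $T-L$ are positive, and class 1 leads in both by at least $\beta W$.

Choose $\varepsilon$ so that every $P_j$ is within $\eta W$ of $P^*$. Put $P_0=P_1-\lfloor\eta W\rfloor e_1$ and $P_{K+1}=P_K+\lfloor\eta W\rfloor e_2$, where $e_i$ is the $i$th coordinate vector. We build a path through all these points on which $F\le0$ and class 1 is a most frequent class on both sides of every cut.

*The middle.* From $P_j$ to $P_{j+1}$, for $1\le j<K$, list the required samples of classes $2,\dots,m$ first and those of class 1 last. The path stays in $\mathcal C$. Along it $F$ first decreases from zero and then increases to zero. The straight runs from $P_0$ to $P_1$ and from $P_K$ to $P_{K+1}$ also stay in $\mathcal C$ and have $F\le0$. Moreover $F(P_0),F(P_{K+1})\le-\beta'W^2$ for a constant $\beta'>0$.

*The beginning.* To go from $0$ to $P_0$, give the $k$th sample of class $i$ the key $(k-1)/(P_0)_i$. Sort by key, putting class 1 first among equal keys. Then class 1 is a most frequent class in every prefix.

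If the last key in a prefix $L$ is $\theta$, each coordinate of $L$ is within $1$ of that of $\theta P_0$. Thus $T-L$ is within $O(1)$ of a convex combination of $T$ and $T-P_0$, so class 1 leads there too. Convexity and the bound $|\nabla F|\ll W$ give

$$F(L)\le-\theta\beta'W^2+O(W).$$

This is negative unless $\theta\ll1/W$. In that case $n\ll1$, and $F(L)\le2n^2-cn(N-n)<0$ for large $W$.

*The end.* Apply the preceding construction to $T-P_{K+1}$, reverse it, and use $F(T-L)=F(L)$.

On the resulting sequence the Gini gain is at most $c_m$, with equality at $P_1,\dots,P_K$. Also $f(n;\mathrm{Inacc})=1-p_1$ at every cut. □

We build long chains two coordinates at a time. The first two coordinates move close to a circle, and the others absorb the error.

**Lemma 4.2.** *Fix $\varepsilon,A>0$. For large $\rho$ there are a number $h\ll\rho^{1/3}$ and a list of $\gg\rho^{2/3}$ points $w_j\in\mathbb Z^2$ such that*

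$$|w_j-\rho a|\le\varepsilon\rho/2,\qquad \rho^{2/3}\le\rho^2-|w_j|^2\le h^2,$$

*and consecutive differences $d$ satisfy $\sigma(d)\ge|d|+Ah$.*

**Proof.** Let $H=\eta\rho^{1/3}$ for a small constant $\eta\le1$, and let $h=\sqrt{8\rho/H}$. Take the primitive vectors $u$ with $H/2\le|u|\le H$ whose angle with $a$ is at most $\min(\varepsilon/4,1/10)$. Order them counterclockwise. By Fact 3 there are $\gg\rho^{2/3}$ of them.

For each $u$, choose $\alpha\in[1,2)$ so that $\rho|u|-\alpha$ is an integer. The line $\langle u,w\rangle=\rho|u|-\alpha$ contains integer points spaced $|u|$ apart. Choose one, $w$, at distance $s\le|u|/2$ from the foot of the perpendicular from the origin. Then

$$\rho^2-|w|^2=\frac{2\rho\alpha}{|u|}-\frac{\alpha^2}{|u|^2}-s^2.$$

Since $s^2\le\eta^3\rho/(4H)$, this lies between $\rho/H$ and $8\rho/H$ for large $\rho$. Also $w$ is within $H$ of $\rho u/|u|$. The two displayed requirements follow.

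The sine of the angle between two of our vectors is at least $H^{-2}$. So the chord joining consecutive points $\rho u/|u|$ has length $\lambda\ge\rho/H^2$. Its direction is within angle $1/10$ of $(1,1)$, so its coordinate sum is at least $1.4\lambda$. The difference $d$ is within $2H$ of this chord. Therefore

$$\sigma(d)-|d|\ge0.4\lambda-5H\ge(0.4\eta^{-2}-5\eta)\rho^{1/3}.$$

For small $\eta$ this exceeds $Ah=A\sqrt{8/\eta}\,\rho^{1/3}$. □

**Lemma 4.3.** *Fix $k\ge0$ and $\varepsilon>0$. For every large $\rho$ with $\rho^2\in\mathbb Z$, there is a rising chain of radius $\rho$ in $\mathbb Z^{2k+4}$ with $\gg\rho^{1-3^{-k}}$ points. If $k\ge1$, it can be taken $\varepsilon$-centered.*

**Proof.** For $k=0$, Fact 2(1) supplies a single point.

For $k\ge1$, apply Lemma 4.2 with $A=2+2\sqrt{2k+2}$. For each $j$, induction gives a rising chain in $\mathbb Z^{2k+2}$ of radius $(\rho^2-|w_j|^2)^{1/2}\ge\rho^{1/3}$. Prefix each of its points with $w_j$, and concatenate these lists in order of $j$.

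All the resulting points have length $\rho$ and lie within $\varepsilon\rho$ of $\rho a$. A step between two lists has the form $(d,e)$ with $|e|\le2h$, so

$$\sigma(d)+\sigma(e)\ge|d|+Ah-2h\sqrt{2k+2}\ge|d|+|e|.$$

The chain is therefore rising. Its size is $\gg\rho^{2/3}\rho^{(1-3^{1-k})/3}=\rho^{1-3^{-k}}$. □

In dimensions two and three, we find a chain anywhere on the sphere and move it into position.

**Lemma 4.4.** *Fix $m\in\{2,3\}$ and $\varepsilon>0$. Let $W_0$ be a positive integer, and suppose that the sphere of radius $W_0\sqrt m$ contains $M$ points of $\mathbb Z^m$. For some integer $W$ with $W_0\le W\ll W_0$, there is an $\varepsilon$-centered rising chain of radius $W\sqrt m$ with $\gg M^{1/(m-1)}$ points.*

**Proof.** Fix a finite cover of the unit sphere by caps of small angular radius $\theta$. One cap, with center $u$, contains the directions of $\gg M$ of the points. Every chord $v$ between these points satisfies $|\langle u,v\rangle|\le|v|\sin\theta$.

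If $m=2$, order the points along a unit vector $t\perp u$. If $m=3$, fix an orthonormal basis $t_1,t_2$ of $u^\perp$. By Fact 4, for one choice of sign there is a list of $\gg\sqrt M$ points on which both $\langle t_1,\cdot\rangle$ and $\langle\pm t_2,\cdot\rangle$ are nondecreasing. Put $t=(t_1\pm t_2)/\sqrt2$. In both dimensions, consecutive differences satisfy

$$\langle t,v\rangle\ge|v|\cos\theta/\sqrt{m-1}.$$

Since $u\perp t$ and $a\perp\mathbf 1$, Fact 5 gives a rational orthogonal matrix $O$ with $|Ou-a|\le\theta$ and $|Ot-\mathbf 1/\sqrt m|\le\theta$. For small $\theta$, the image of the list is $\varepsilon$-centered, and

$$\sigma(Ov)\ge\sqrt m\Big(\frac{\cos\theta}{\sqrt{m-1}}-\theta\Big)|v|\ge|v|.$$

Multiply the image by a common denominator of $O$. Only finitely many pairs $(u,t)$ occur, so this denominator is bounded. □

### 4.2 Upper Bounds for Gini

**Theorem 4.2.** *Suppose that $K$ cuts of a sequence of $N$ samples from $m$ classes have the same Gini gain $c>0$.*

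1. *If $m=2$, then $K\le3^{(1+o(1))\log N/\log\log N}$.*
2. *For fixed $m$, $K\ll N^{1-21^{-m}}$, uniformly in $c$.*
3. *For fixed $m$ and $\delta>0$, if $c\ge\delta$ then $K\ll N^{1-3^{-1-m/2}}$.*

**Proof.** Let $X$ be the set of tables of these cuts. It lies on the ellipsoid $\Sigma=\{F=0\}$.

- Part 1 is Lemma 4.5.
- Part 2 is Lemma 4.6 with $j=m$ and $t=N$.
- Part 3 follows from Lemma 4.9. There $s_m<3^{1+m/2}$, and the strict inequality absorbs the logarithmic factor. □

**Lemma 4.5.** *If $m=2$, then $K\le6\tau(N^2)\le3^{(1+o(1))\log N/\log\log N}$, where $\tau$ counts divisors.*

**Proof.** On $X$ we have $n(N-n)=(2/c)(L_1-np_1)^2$. So all the integers $n(N-n)$ have the same squarefree part $D$. Writing $n(N-n)=Du^2$ gives

$$(2n-N)^2+D(2u)^2=N^2.$$

Each cut thus yields a different algebraic integer of norm $N^2$ in $\mathbb Q(\sqrt{-D})$. This field has at most $\tau(N^2)$ ideals of that norm and at most six units.

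For the second inequality, put $y=\log N/(\log\log N)^3$. The primes up to $y$ contribute a factor of at most $(1+2\log_2N)^y$ to $\tau(N^2)$. The others contribute at most $3^{\log N/\log y}$, since $2k+1\le3^k$. □

**Lemma 4.6.** *For $0\le j\le m$ there are constants $C_j\ge1$ and $1\le\mu_j\le21^j$, independent of $c$, with the following property. Among any $t$ consecutive cuts, at most $C_jt^{1-1/\mu_j}$ have their tables in both $X$ and a given $j$-dimensional affine subspace.*

**Proof.** Take $C_0=\mu_0=1$. For $j\ge1$, write $j=i+k+1$ with $0\le k-i\le1$, and set

$$\mu_j=(j+1)^2\mu_i\mu_k.$$

Suppose there are $t/u$ such tables, where $u\ge1$. We must show that $t\ll u^{\mu_j}$. Put $w=\lceil(8C_iu)^{\mu_i}\rceil$. If $w\ge t$, we are done. Otherwise divide the cuts into at most $2t/w$ windows of at most $w$ consecutive cuts.

A window in which our tables lie in an $i$-dimensional affine subspace contains at most $w/(8u)$ of them, by induction. Such windows account for at most a quarter of the tables. Hence at least $t/(2uw)$ windows contain affinely independent tables

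$$L,\ L+v_1,\ \dots,\ L+v_{i+1}.$$

The $v$'s are integer vectors in a fixed $j$-dimensional space, with entries of absolute value at most $w$. There are at most $(3w)^{j(i+1)}$ such tuples. So one tuple occurs with $\gg t/(uw^{j(i+1)+1})$ different base points $L$.

For this tuple, the equations $F(L+v_s)=F(L)$ are affine in $L$. They are independent on our subspace, because $Q$ is positive definite. The base points therefore lie in an affine subspace of dimension $k$. Induction gives $t/(uw^{j(i+1)+1})\ll t^{1-1/\mu_k}$, and so

$$t\ll u^{(j(i+1)+2)\mu_i\mu_k}\le u^{\mu_j}.$$

Finally, put $\phi_j=21(j+1)^2\mu_j$. Since $(i+1)(k+1)\ge2(j+1)^2/9$, we have $\phi_j\le\phi_i\phi_k$. Thus $\phi_j\le21^{j+1}$, and $\mu_j\le21^j$. □

For the rest of this subsection, assume $c\ge\delta$ and measure all lengths, angles and volumes with $Q$. This metric is within constant factors of the Euclidean one, which has three consequences.

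- $\Sigma$ is a sphere whose radius has order $N$.
- The distance between the tables of cuts $n$ and $n'$ has order $|n-n'|$.
- Every sublattice of $\mathbb Z^m$ has covolume $\gg1$, since its Euclidean Gram determinant is a positive integer.

Call the affine hull of a nonempty subset of $X$ a *flat*. For a flat $E$, let $\rho(E)$ be the larger of $1$ and the radius of $E\cap\Sigma$. Let $D(E)$ be the covolume of the lattice of integer vectors parallel to $E$. Define the *size* of $E$ to be

$$S(E)=\rho(E)D(E).$$

We shall enlarge flats until they fill the space. Roughly, one added dimension can square the size, but two added dimensions can only cube it. This matches the cube root in Lemma 4.2.

**Lemma 4.7.** *Let $E$ be a flat, and let $L\in X\setminus E$ be within distance $\lambda$ of a point of $E\cap X$. The flat $E'$ spanned by $E$ and $L$ satisfies*

$$D(E')\le\lambda D(E),\qquad S(E')\ll\lambda^2D(E)+\lambda S(E).$$

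**Proof.** Let $h\le\lambda$ be the distance from $L$ to $E$. Then $D(E')\le hD(E)$.

Let $o$ and $\rho_0$ be the center and radius of $E\cap\Sigma$. The center of $E'\cap\Sigma$ is $o+z\nu$, where $\nu$ is the unit normal to $E$ in $E'$ pointing towards $L$. Its radius is $(\rho_0^2+z^2)^{1/2}$. As $L$ lies on this sphere,

$$2zh=\operatorname{dist}(L,o)^2-\rho_0^2.$$

Hence $2|z|h\le\lambda(\lambda+2\rho_0)$. Now use $S(E')\le(\rho(E)+|z|)\,hD(E)$. □

**Lemma 4.8.** *Let $E_1,E_2,E_3$ be $j$-dimensional flats inside a $(j+1)$-dimensional flat $G$, with $\rho(E_i)\le R$ and $D(E_i)\le\Delta$. Suppose that points $L_i\in E_i\cap X$ have pairwise distances in $(4R,\lambda]$. Then $S(G)\ll\lambda\Delta^2$.*

**Proof.** The sphere $G\cap\Sigma$ has radius $\rho=\rho(G)>2R$. Take its center as the origin, and let $\nu_i$ be the outward unit normal to $E_i$ in $G$.

Each $L_i$ is within $2R$ of $\rho\nu_i$. The three normals are therefore distinct, so two of them, say $\nu_1$ and $\nu_2$, are not parallel. Their angle $\varphi$ satisfies

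$$\rho\sin\varphi\le\lambda+4R\le2\lambda.$$

Apply Fact 6 to the lattice of $G$. Its dual contains vectors parallel to $\nu_1$ and $\nu_2$, of lengths $D(E_1)/D(G)$ and $D(E_2)/D(G)$. Both are orthogonal to the intersection of the direction spaces of $E_1$ and $E_2$. By Fact 6 again, the area they span is $\gg1/D(G)$. Thus

$$\frac{\Delta^2\sin\varphi}{D(G)^2}\gg\frac1{D(G)},$$

and $\rho D(G)\ll\Delta^2\rho\sin\varphi\ll\lambda\Delta^2$. □

**Lemma 4.9.** *Put $s_{2k}=\tfrac52(3^k-1)$ and $s_{2k+1}=5\cdot3^k-3$. If $c\ge\delta$, then $K\ll N^{1-1/s_m}(\log N)^m$.*

**Proof.** We may assume that $K\ge1$ and that $N$ is large. Put $u=(N/K)(\log N)^m$. We must show that $N\ll u^{s_m}$.

Let $\mathcal P(j,s)$ be the statement that $\gg K/(\log N)^j$ points of $X$ each lie on a $j$-dimensional flat of size $\ll u^s$. Single points give $\mathcal P(0,0)$.

**Claim 1.** *For $j<m$, $\mathcal P(j,s)$ implies $N\ll u^{s+1}$ or $\mathcal P(j+1,2s+2)$.*

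Choose a flat $E_L$ for each of the given points $L$. Grouping the radii by powers of two, we find $R\ge1$ and a set $Y$ of these points with

$$R/2<\rho(E_L)\le R\quad(L\in Y),\qquad |Y|\gg K/(\log N)^{j+1}\ge N/u.$$

These flats have $D(E_L)\le\Delta$, where $\Delta\gg1$ and $R\Delta\ll u^s$.

Put $w=\lceil CuR\rceil$ for a large constant $C$. If $w>N$, then $N\ll u^{s+1}$. Otherwise divide the cuts into at most $2N/w$ windows of at most $w$ consecutive cuts. At least half of $Y$ lies in windows containing at least $w|Y|/(4N)$ points of $Y$. By choosing $C$, we can make this number exceed any given constant multiple of $R$.

A ball of radius $4R$ contains $O(R)$ points of $X$. So every point $L_1\in Y$ in such a window has companions $L_2,L_3\in Y$ in that window, with all three pairwise distances in $(4R,\lambda]$. Here $\lambda\ll uR$.

Since $E_{L_1}\cap\Sigma$ has diameter at most $2R$, we have $L_2\notin E_{L_1}$. Let $G$ be the flat spanned by $E_{L_1}$ and $L_2$. Lemma 4.7 gives

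$$D(G)\le\lambda\Delta,\qquad S(G)\ll\lambda^2\Delta. \tag{2}$$

As $\lambda\Delta\ll u^{s+1}$ and $\Delta\gg1$, the claim follows.

**Claim 2.** *For $j\le m-2$, $\mathcal P(j,s)$ implies $N\ll u^{3s+5}$ or $\mathcal P(j+2,3s+5)$.*

Unless $N\ll u^{s+1}$, the construction above applies. For each $L_1$ there are two cases.

*Case 1: $G$ fails to contain $E_{L_2}$ or $E_{L_3}$.* That flat is spanned by points of $X$, so it contains a point of $X\setminus G$. This point is within $2\lambda$ of $L_1$. By Lemma 4.7 and (2), adjoining it gives a $(j+2)$-dimensional flat of size $\ll\lambda^3\Delta\ll u^{3s+3}$.

*Case 2: $G$ contains both.* Multiplying the bounds of (2) and Lemma 4.8 gives $S(G)^2\ll(\lambda\Delta)^3\ll u^{3s+3}$.

One case holds for at least half of the points $L_1$. The first gives $\mathcal P(j+2,3s+3)$. The second gives $\mathcal P(j+1,(3s+3)/2)$, and then Claim 1 proves Claim 2.

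Starting from $\mathcal P(0,0)$, apply Claim 2 repeatedly, followed by Claim 1 once if $m$ is odd. We obtain either $N\ll u^{s_m}$ or $\mathcal P(m,s_m)$. The only $m$-dimensional flat is the whole space, whose size is $\gg N$. So $N\ll u^{s_m}$ in both cases. □

### 4.3 Information Gain

The next bound counts all tables, whether or not they occur in a single sequence.

**Theorem 4.3.** *Fix $m$. For any class totals $T$ with $\sigma(T)=N$ and any $c>0$, the number of tables with information gain $c$ is $\ll(\log N)^{m(2m+1)}$.*

The idea is that one equality between entropies gives a separate affine equation for every prime. These equations come from a short list, and the following lemma turns that into a count.

**Lemma 4.10.** *Let $Y\subset\mathbb R^m$, and let $\Phi$ be a finite set of affine functions. Suppose that for all distinct $M,L\in Y$, some member of $\Phi$ vanishes at $M$ but not at $L$. Then $|Y|\le(|\Phi|+1)^m$.*

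**Proof.** The members of $\Phi$ that vanish at $M$ span a space of dimension at most $m$. Choose a basis from among them. Its only common zero in $Y$ is $M$, so the basis determines $M$. □

**Proof of Theorem 4.3.** Discard empty classes. The *pattern* of a table records which $i$ have $L_i=0$ and which have $L_i=T_i$. There are at most $3^m$ patterns, so it suffices to bound the set $Y$ of tables with gain $c$ and one fixed pattern.

For tables $M,L$ of the same pattern, define the positive rational number

$$A_M(L)=\prod_i\ell_i(M)^{L_i}\,r_i(M)^{T_i-L_i}\Big/\prod_ip_i^{T_i}.$$

Factors with base zero have exponent zero and are omitted. Write $A(L)=A_L(L)$, so that $\log A(L)=Ng_{\rm Ent}(L)$.

A table of positive gain is determined by $(\ell,r)$. Applying Fact 1 on both sides of the cut therefore gives

$$A_M(L)<A(L)\qquad\text{if }M\ne L\text{ and }g_{\rm Ent}(L)>0. \tag{3}$$

Assume $Y$ is nonempty. Then $A$ has a constant rational value $A_0$ on $Y$. For $M\in Y$ and a prime $q$, set

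$$\phi_{M,q}(L)=v_q(A_M(L))-v_q(A_0).$$

This is an affine function of $L$ that vanishes at $M$. For any other $L\in Y$, inequality (3) gives

$$\sum_q\phi_{M,q}(L)\log q=\log A_M(L)-\log A(L)<0.$$

So some $\phi_{M,q}(L)$ is nonzero, and these functions satisfy the hypothesis of Lemma 4.10.

It remains to count them. The function $\phi_{M,q}$ is determined by:

- at most $2m$ integers $v_q(\ell_i(M))$ and $v_q(r_i(M))$, each of absolute value at most $\log_2N$;
- the integer $v_q\big(A_0\prod_ip_i^{T_i}\big)$.

Fix one table of $Y$. The last integer is zero unless $q$ divides one of its nonzero counts $L_i$, $T_i-L_i$, $n$, $N-n$. There are $O(\log N)$ such primes, so this integer takes $O(\log N)$ values. Hence there are $\ll(\log N)^{2m+1}$ functions, and Lemma 4.10 finishes the proof. □

### 4.4 The Gain Ratio

Equality of gain ratios is a quadratic relation between logarithms, so unique factorization alone no longer suffices. Fact 7 supplies the missing constraint.

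**Theorem 4.4.** *Fix $m$. For any class totals $T$ with $\sigma(T)=N$ and any $\kappa>0$, the number of tables with gain ratio $\kappa$ is $\ll(\log N)^{m(2m+7)}$.*

**Proof.** Let $Y$ be the set of such tables with one fixed pattern. Keep the notation $A_M(L)$, and put

$$B_M(L)=x(M)^{-\sigma(L)}\big(1-x(M)\big)^{-(N-\sigma(L))},\qquad B(L)=B_L(L).$$

The gain ratio is $\log A(L)/\log B(L)$, so $A(L)=B(L)^\kappa$ on $Y$. Fact 1 gives $B_M(L)\ge B(L)$.

Let $\Gamma$ be the multiplicative group generated by the rationals $B(L)$ with $L\in Y$. For every $\gamma\in\Gamma$, the number $\gamma^\kappa$ is rational. We can therefore define homomorphisms $\psi_q:\Gamma\to\mathbb R$ by

$$\psi_q(\gamma)=v_q(\gamma^\kappa)-\kappa\,v_q(\gamma).$$

They satisfy $\sum_q\psi_q\log q=0$.

**Claim.** *There are primes $q_1,\dots,q_k$, with $k\le2$, and real numbers $\alpha_{q,j}$ such that*

$$\psi_q=\sum_{j=1}^k\alpha_{q,j}v_{q_j}\ \text{ on }\Gamma,\qquad \sum_q\alpha_{q,j}\log q=0\ \text{ for each }j.$$

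*Moreover, only $O(\log N)$ primes $q$ have a nonzero $\alpha_{q,j}$.*

If $\kappa$ is rational, every $\psi_q$ is zero, and we take $k=0$.

Otherwise $\Gamma$ has rank $k\le2$ by Fact 7. By unique factorization the valuations span $\operatorname{Hom}(\Gamma,\mathbb R)$, so we can choose a basis $v_{q_1},\dots,v_{q_k}$. Expanding the $\psi_q$ in this basis gives both identities.

Next choose $k$ tables in $Y$ whose values of $B$ are multiplicatively independent. Suppose $q$ divides neither $N$, nor any $T_i$, nor any nonzero count of these tables. Then $\psi_q$ vanishes on those $k$ values and hence on $\Gamma$. This proves the claim.

For $M\in Y$ and a prime $q$, define the affine function

$$\phi_{M,q}(L)=v_q(A_M(L))-\kappa\,v_q(B_M(L))-\sum_{j=1}^k\alpha_{q,j}\,v_{q_j}(B_M(L)).$$

By the first identity in the claim, it vanishes at $M$. For any other $L\in Y$, the second identity and (3) give

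$$\sum_q\phi_{M,q}(L)\log q=\log A_M(L)-\kappa\log B_M(L)<\log A(L)-\kappa\log B(L)=0.$$

So Lemma 4.10 applies. The function $\phi_{M,q}$ is determined by:

- at most $2m$ valuations of the class fractions of $M$ at $q$;
- at most six valuations of $x(M)$ and $1-x(M)$, at $q,q_1,\dots,q_k$;
- the tuple $\big(v_q(\prod_ip_i^{T_i}),\alpha_{q,1},\dots,\alpha_{q,k}\big)$.

Each valuation has $O(\log N)$ possible values. So does the tuple, since it is zero for all but $O(\log N)$ primes. There are thus $\ll(\log N)^{2m+7}$ functions, and the theorem follows. □

### 4.5 Repeated Values

If some samples share an attribute value, order them arbitrarily. The available cuts form a subset of the cuts of the resulting sequence, with the same tables. Theorems 4.2–4.4 bound every positive level of the gain, so they still apply. They bound the number of optimal cuts whenever some available cut has positive gain. The examples of Theorem 4.1 use no repeated values.

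## 5 Applications

### 5.1 Gini and Entropy

Let $K_m(N)$ be the largest number of optimal Gini cuts in a sequence of at most $N$ samples from at most $m$ classes. Let $K_m(N;\delta)$ be the same maximum over sequences whose optimal gain is at least $\delta$. Theorems 4.1 and 4.2 give the following.

**Corollary 5.1.** *We have $K_2(N)=3^{(1+o(1))\log N/\log\log N}$, and $K_m(N)\gg N^{1/2}$ for $m\ge3$. For fixed $m\ge6$ and $0<\delta\le c_m$,*

$$N^{1-3^{2-\lfloor m/2\rfloor}}\ll K_m(N;\delta)\ll N^{1-3^{-1-m/2}},\qquad K_m(N;\delta)\le K_m(N)\ll N^{1-21^{-m}}.$$

Three classes are therefore necessary and sufficient for polynomially many Gini ties. Moreover, no bound $O(N^{1-\varepsilon})$ with a single $\varepsilon>0$ holds for every $m$.

For Entropy and the gain ratio, Theorems 4.3 and 4.4 give polylogarithmic bounds for every fixed $m$. Because they count tables, they also bound the number of distinct class counts among binary splits tied at a positive value across all attributes at a node. This includes categorical and oblique splits.

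### 5.2 Power Impurities

Codrington and Brodley (1997) extend Gini to the strictly concave family $I_\alpha(p)=1-\sum_ip_i^\alpha$, for $\alpha>1$. Within this family, the behavior of $\alpha=2$ is exceptional.

**Theorem 5.2.** *For all but countably many $\alpha>1$, and for all class totals, at most $(2m+1)^{2m}$ tables share any positive value of the $I_\alpha$ gain.*

**Proof.** Up to a term depending only on $T$ and $\alpha$, the gain is $x\sum_i\ell_i^\alpha+(1-x)\sum_ir_i^\alpha$. Suppose two tables have different sets of positive entries in $(\ell,r)$. The difference of their gains is then a nonzero finite exponential sum in $\alpha$, which has finitely many real zeros. Exclude these zeros for all totals and all pairs of tables.

For any remaining $\alpha$, tied tables share one set of at most $2m$ positive entries. This leaves at most $(2m+1)^{2m}$ choices of $(\ell,r)$. Each choice determines at most one table of positive gain. □

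### 5.3 Inaccuracy with Tie-Breaking

For a strictly concave measure with $0\le I<M$, consider the rule

$$\text{Inacc.}I=f(n;\mathrm{Inacc})+\frac{f(n;I)}{MN}.$$

This includes Lubinsky's rule and its generalization by Codrington and Brodley.

**Corollary 5.3.** *The bounds on $K_m(N)$ in Corollary 5.1 also hold for the optimal cuts of Inacc.Gini. For fixed $m$, the rule Inacc.Ent has $\ll(\log N)^{m(2m+1)}$ optimal cuts on every sequence.*

**Proof.** On the sequences of Theorem 4.1, Inaccuracy is constant, so Inacc.Gini and Gini have the same optimal cuts. This gives the lower bounds.

For the upper bounds, note that $Nf(n;\mathrm{Inacc})$ is an integer and $f(n;I)/M\in[0,1)$. Cuts tied under $\text{Inacc.}I$ therefore have equal $I$ gain. At the optimum this gain is positive, because a cut with $\ell=r$ is strictly worse than the first cut. Now apply Theorems 4.2 and 4.3. □

## 6 Conclusion

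Strict concavity determines where optimal cuts can lie, but their number depends on the arithmetic of the measure. For a fixed number of classes and positive gain, we have shown that:

- Gini and Inacc.Gini can have polynomially many optimal cuts once there are three classes. For Gini gains bounded away from zero, the worst-case exponent is $1-\Theta(3^{-m/2})$.
- The information gain and the gain ratio have at most polylogarithmically many optimal cuts.
- All but countably many power impurities have boundedly many.

Three questions remain open. We have not found the exact Gini exponent for any single $m\ge3$. When the gain may tend to zero, we do not know whether the base $21$ in Theorem 4.2 can be lowered to $\sqrt3$. Finally, we have no unbounded lower bound for Entropy with fixed $m$, and its number of ties may be bounded in terms of $m$ alone.

## References

Binyamini, G., Novikov, D., & Zak, B. (2024). Wilkie's conjecture for Pfaffian structures. *Annals of Mathematics*, 199. arXiv:2202.05305.

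Bourgain, J., & Rudnick, Z. (2012). Restriction of toral eigenfunctions to hypersurfaces and nodal sets. *Geometric and Functional Analysis*, 22. arXiv:1105.0018.

Breiman, L., Friedman, J. H., Olshen, R. A., & Stone, C. J. (1984). *Classification and Regression Trees*. Wadsworth.

Codrington, C. W., & Brodley, C. E. (1997). On the qualitative behavior of impurity-based splitting rules I: The minima-free property. Tech. rep. TR-ECE 97-5, Purdue University.

Cover, T. M., & Thomas, J. A. (1991). *Elements of Information Theory*. Wiley.

Elomaa, T., & Rousu, J. (1999). General and efficient multisplitting of numerical attributes. *Machine Learning*, 36, 201–244.

Elomaa, T., & Rousu, J. (2000). Generalizing boundary points. In *Proceedings of AAAI-2000*.

Erdős, P., & Szekeres, G. (1935). A combinatorial problem in geometry. *Compositio Mathematica*, 2, 463–470.

Fayyad, U. M., & Irani, K. B. (1992). On the handling of continuous-valued attributes in decision tree generation. *Machine Learning*, 8, 87–102.

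Hardy, G. H., & Wright, E. M. (1979). *An Introduction to the Theory of Numbers* (Fifth edition). Oxford University Press.

Hirschhorn, M. D., & Sellers, J. A. (1999). On representations of a number as a sum of three squares. *Discrete Mathematics*, 199, 85–101.

Jarník, V. (1926). Über die Gitterpunkte auf konvexen Kurven. *Mathematische Zeitschrift*, 24, 500–518.

Lang, S. (1966). *Introduction to Transcendental Numbers*. Addison-Wesley.

Lubinsky, D. J. (1995). Increasing the performance and consistency of classification trees by using the accuracy criterion at the leaves. In *Proceedings of the 12th International Conference on Machine Learning*, pp. 371–377.

Martinet, J. (2003). *Perfect Lattices in Euclidean Spaces*. Springer.

Nakamura, T. (2026). Selective inference for CART with binary outcomes. arXiv:2609.24949.

Quinlan, J. R. (1986). Induction of decision trees. *Machine Learning*, 1, 81–106.

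Szemerédi, E. (1969). On sets of integers containing no four elements in arithmetic progression. *Acta Mathematica Academiae Scientiarum Hungaricae*, 20, 89–104.
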